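\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\age}{\Delta}
\newcommand{\eps}{\varepsilon}

\title{Bursts Minimize the Age of Information in\\ Large Unslotted Transmit-Only Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transmit-only sources send unit-length update packets over an unslotted collision channel on which a collision-free packet is received with probability $P_c$. The sources may follow arbitrary independent stationary schedules. We show that the least average age of information of $N$ sources is $(1+o(1))N/C$ as $N\to\infty$, where $C$ is the value of an optimization over Poisson traffic of packet bursts. For every $P_c$, sending isolated packets is strictly suboptimal in this limit. We solve the optimization in two cases. For $P_c=1$, the optimal traffic consists of single packets and back-to-back triples, and numerically $1/C\approx4.310$. For all sufficiently small $P_c$, back-to-back bursts of at most two consecutive sizes are optimal, and $1/C=e/P_c+(1+o(1))\sqrt{2e/P_c}$. Thus the factor of two that separates pure Aloha from slotted Aloha disappears from the optimal age as $P_c\to0$.
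\end{abstract}

\section{Introduction}
Suppose that many sensors report to one monitor over a shared channel, and that the sensors have no receivers. Such a sensor cannot listen before it talks, learn whether a packet got through, or align its packets with slots. It can only choose when to transmit. We judge that choice by the age of information (AoI), the time elapsed since the time stamp of the newest update at the monitor \cite{KYG}.

Yates and Kaul \cite{YK} introduced this setting to the study of AoI. They found the exact average age under Poisson updating with exponential transmission times, and asked how far other updating policies could reduce it. Here we determine the limit that no transmit-only policy can beat, for large networks with packets of a fixed length.

More is known when there are slots. Slotted Aloha gives each of $N$ sources an age of about $eN/P_c$ \cite{KY}, and with feedback $eN/2$ is attainable on an error-free channel \cite{Chen}. Without feedback, retransmissions \cite{Munari} and protocol sequences \cite{Liu} have been analyzed. The closest work is that of Zhu et al.\ \cite{Zhu}. They find the asymptotically best age within a class of slotted backoff protocols, which is $2.156N$ when $P_c=1$. Their lower bounds beyond that class are at most $eN/2$ in this case.

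Removing slots doubles the vulnerable period of a packet \cite{Abramson,Roberts}, so one might expect it to double the age. For throughput, Massey and Mathys \cite{MM} showed that the loss can be avoided by sending packets in long runs, which share their vulnerable periods. Age is different, because a run refreshes the monitor essentially once, however many of its packets survive. This tension has no counterpart on a slotted channel, and it turns out to determine the unslotted optimum.

\subsection{System Model}
Source $i\in\{1,\dots,N\}$ starts packets at the points of a stationary point process $X_i$ on $\mathbb R$, whose points are at least one time unit apart. A packet started at time $t$ has time stamp $t$ and occupies $[t,t+1)$. It is \emph{clear} if no other source starts a packet in $(t-1,t+1)$, and otherwise it is \emph{blocked} and lost. Clear packets are received independently with probability $P_c\in(0,1]$. In formulas we write $q=P_c$ and $r=1-P_c$.

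The schedules $X_1,\dots,X_N$ are independent, and otherwise arbitrary. They may differ from source to source, depend on $N$ and $P_c$, and have any amount of memory. Independence and stationarity express the lack of feedback and of a common clock. Renewal schedules are included, and so are jointly designed periodic sequences with independent uniform offsets.

The individual age $\age_i\in[1,\infty]$ is the expected age of source $i$ at a fixed time. The minimum average age is
\[
\age_N^*=\inf_{X_1,\dots,X_N}\frac1N\sum_{i=1}^N\age_i .
\]

\subsection{Paper Summary}
Section~\ref{sec:limit} defines a constant $C=C(P_c)$. It shows that large ages $\age_1,\dots,\age_N$ are feasible, to first order, exactly when $\sum_i1/\age_i\le C$. In particular, $\age_N^*/N\to1/C$. Section~\ref{sec:bursts} shows that bursts beat isolated packets for every $P_c$. It then identifies optimal bursts for $P_c=1$ and for all sufficiently small $P_c$. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendices.

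\section{Minimum Average Age}\label{sec:limit}
\subsection{Bursts in Poisson Traffic}
A \emph{burst} is a set $B=\{0=t_1<\dots<t_m\}$ of start times whose consecutive gaps lie in $[1,2)$. It has size $m$, span $w=t_m$ and \emph{footprint} $\ell=w+2$. When launched at time $z$, it blocks exactly those packets of other sources that start in $(z-1,z+w+1)$, an interval of length $\ell$.

A \emph{profile} $\nu$ is a nonzero finite measure on bursts of bounded size. It specifies the rate at which the network as a whole launches bursts of each shape. We write
\begin{equation}\label{eq:notation}
\Lambda=\int d\nu,\qquad G=\int\ell\,d\nu,\qquad L=\frac G\Lambda,\qquad p=e^{-G},\qquad x=e^{-\Lambda},\qquad y=1-x.
\end{equation}
In the \emph{Poisson traffic} of $\nu$, bursts are launched as a Poisson process with intensity $dz\,\nu(dB)$. Counting the intervals that meet a nonempty set $A=\{a_1<\dots<a_n\}$ gives
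\begin{equation}\label{eq:clear}
\Prob_\nu[A\text{ is clear}]=p\prod_{j=1}^{n-1}u(a_{j+1}-a_j),\qquad u(t)=\exp\Bigl(-\int\min(\ell,t)\,d\nu\Bigr)\ge p.
\end{equation}
A burst \emph{succeeds} if at least one of its packets is received. By inclusion--exclusion, the success probability $s_\nu(B)$ of a test burst in this traffic satisfies
\begin{equation}\label{eq:s}
1-s_\nu(B)=\sum_{A\subseteq B}(-q)^{|A|}\,\Prob_\nu[A\text{ is clear}].
\end{equation}

\subsection{The Feasible Ages}
Suppose that a source makes an attempt every $T$ time units, and that attempts succeed independently with probability $s$. Apart from the transmission time, its age is $T(1/s-1/2)$; see, e.g., \cite{FY}. The reciprocal of this age is the attempt rate times
\[
\phi(s)=\frac{2s}{2-s}.
\]
This suggests crediting each burst with $\phi$ of its success probability, and defining
\begin{equation}\label{eq:C}
F(\nu)=\int\phi\bigl(s_\nu(B)\bigr)\,\nu(dB),\qquad C=\sup_\nu F(\nu).
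\end{equation}
The next theorem says that this accounting is exact to first order, over all schedules.

\begin{theorem}\label{thm:region}
Fix $P_c\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $N$, all independent stationary schedules and every $D\ge1$,
\[
\sum_{i=1}^N\frac1{\max(\age_i,D)}\le C+K_0D^{-1/5},
\]
where $K_0$ is an absolute constant.
\item[(b)] For every $\eps>0$ there is a $D$ with the following property. For any $N$ and any targets $d_1,\dots,d_N\ge D$ with $\sum_i1/d_i\le C-\eps$, there are independent stationary schedules with $\age_i\le d_i$ for all $i$.
\item[(c)] $\age_N^*/N\to1/C$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The schedules in (b) are simple. Each source is assigned one burst shape and repeats it periodically, with a random phase and a small relative jitter. The converse rests on two facts. First, when sources are sparse, memory across the bursts of an interferer can only make long runs of failures more likely. Second, no timing of independent attempts extracts more than $\phi(s)$ from each, even when their success probabilities differ.

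\section{Optimal Bursts}\label{sec:bursts}
Call a burst \emph{solid} if its packets are back to back, so that $B=\{0,1,\dots,m-1\}$. Suppose that its span is at most every footprint in the traffic, and look backward from a clear packet. Each earlier packet is clear with probability $x$ until one is blocked, and then all packets before that one are blocked too. So the probability $U_j$ that none of the $j$ packets preceding a clear packet is received satisfies $U_0=1$ and $U_{j+1}=y+xrU_j$. Summing over the first received packet gives the success probability
\begin{equation}\label{eq:solid}
s_m=qp\sum_{j=0}^{m-1}U_j,\qquad U_j=\frac{y+xq\,(xr)^j}{y+xq}.
\end{equation}
This makes $F(\nu)$ explicit whenever $\nu$ consists of solid bursts whose sizes differ by at most two.

With single packets alone, the best value of $F$ is
\begin{equation}\label{eq:C1}
C_1=\max_{G>0}\frac G2\,\phi(qe^{-G})=1-G_1,\qquad\text{where }(1-G_1)e^{G_1}=\frac q2,\quad G_1>0.
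\end{equation}
The constant $1/C_1$ is exactly twice the slotted constant of \cite{Zhu}, as the vulnerable period argument predicts. It is never the optimum.

\begin{theorem}\label{thm:single}
If the start times of each source must be at least two units apart, the minimum average age is $(1+o(1))N/C_1$. For every $P_c\in(0,1]$, we have $C>C_1$.
\end{theorem}

The optimization \eqref{eq:C} is infinite dimensional, since it ranges over all mixtures of burst sizes and internal gaps. On the error-free channel it reduces to two variables.

\begin{theorem}\label{thm:reliable}
For $P_c=1$,
\[
C=\max_{a,b\ge0}\Bigl[a\,\phi\bigl(e^{-2a-4b}\bigr)+b\,\phi\bigl(e^{-2a-4b}(3-2e^{-a-b})\bigr)\Bigr].
\]
Every profile that attains $C$ consists of single packets at a rate $a>0$ and solid triples at a rate $b>0$.
\end{theorem}

Pairs are absent because \eqref{eq:solid} gives $s_m=p(1+(m-1)y)$ for $m\le3$, which is linear in the footprint, while $\phi$ is convex. A fourth packet is worth less than the third, because an interfering single packet now fits between the first packet and the last.

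Numerically, the maximum is near $(a,b)=(0.376,0.0065)$, where $1/C\approx4.3100$. Since $1/C_1\approx4.3111$, jittered periodic single packets are within $0.03\%$ of the limit on an error-free channel. When the channel is unreliable, bursts matter much more.

\begin{theorem}\label{thm:unreliable}
There is a $q_0>0$ such that for every $P_c\le q_0$, the value $C$ is attained by a profile of solid bursts of at most two consecutive sizes. As $P_c\to0$, these sizes are $(1+o(1))\sqrt{2e/P_c}$ and
\[
\frac1C=\frac e{P_c}+(1+o(1))\sqrt{\frac{2e}{P_c}}.
\]
\end{theorem}

In this limit $1/C_1\sim2e/P_c$. Bursts therefore halve the age, and match the slotted protocols of \cite{KY,Zhu} to leading order. Table~\ref{tab:ages} shows that the gain is already substantial at moderate $P_c$.

\begin{table}[t]
\caption{Limiting average age divided by $N$. The two upper bounds use \eqref{eq:solid} with $(m,\Lambda)=(2,0.3)$ and $(6,0.14)$.}\label{tab:ages}
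\centering
\begin{tabular}{l|cccc}
$P_c$ & $1$ & $0.5$ & $0.1$ & $\to0$\\ \hline
Unslotted, isolated packets & $4.311$ & $9.82$ & $53.4$ & $\sim2e/P_c$\\
Unslotted, optimal & $4.310$ & $\le8.40$ & $\le34.4$ & $\sim e/P_c$\\
Slotted backoff \cite{Zhu} & $2.156$ & $4.91$ & $26.7$ & $\sim e/P_c$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For fixed-length packets, one constant describes to first order the ages that a large unslotted transmit-only network can deliver. Approaching it requires only periodic bursts with jitter.

Several questions remain. Theorem~\ref{thm:region} holds for every $P_c$, but we have identified the optimizer only for $P_c=1$ and for $P_c\le q_0$, and we have not computed $q_0$. We conjecture that solid bursts whose sizes differ by at most two are always optimal, in which case \eqref{eq:solid} would give $C$ for all $P_c$. Our results do not cover the random transmission times or the system age studied in \cite{YK}.

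\appendices
\section{Proof of Theorem~\ref{thm:region}}
Single packets at rate $1/2$ show that $C\ge C_1\ge q/(2e)$. Also $\phi(s_\nu(B))\le2mqp$ and $m\le\ell$, so $C\le\max_G2Ge^{-G}<1$.

\subsection{Two Lemmas}
The first lemma is Leinster's computation of the magnitude of a finite subset of the line \cite{Leinster}, restated for our purpose.

\begin{lemma}\label{lem:timing}
Let $s_1,\dots,s_n\in[0,1]$, and let $K$ be the symmetric matrix with $K_{ab}=\prod_{a<c\le b}(1-s_c)$ for $0\le a\le b\le n$. If $g=(g_0,\dots,g_n)$ has sum $T$, then
\[
\tfrac12\,g^\top Kg\ge\frac{T^2}{2+\sum_c\phi(s_c)}.
\]
\end{lemma}
\begin{IEEEproof}
Cut the path $0,1,\dots,n$ between $c-1$ and $c$ with probability $s_c$, independently for each $c$. Then $K_{ab}$ is the probability that $a$ and $b$ lie in the same piece, so $K$ is positive semidefinite. Put $s_0=s_{n+1}=1$, $v_c=\phi(s_c)/4$ and $z_a=v_a+v_{a+1}$. Since $v_c(2-s_c)=s_c/2$,
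\[
\sum_{b\ge a}K_{ab}z_b=v_a+\frac12\sum_{c=a+1}^{n+1}K_{a,c-1}s_c=v_a+\frac12 .
\]
Likewise $\sum_{b\le a}K_{ab}z_b=v_{a+1}+1/2$. Hence $Kz$ is the all-ones vector, and $z^\top Kz=1+\frac12\sum_{c=1}^n\phi(s_c)$. Now use $T^2=(g^\top Kz)^2\le(g^\top Kg)(z^\top Kz)$.
\end{IEEEproof}

\begin{lemma}\label{lem:split}
Attach finitely many independent Poisson variables to subsets of a finite set $S$ of packets, and block a subset whenever a variable attached to it is positive. Replace one variable of mean $\alpha$, attached to a disjoint union $H_1\cup\dots\cup H_n$, by $n$ independent variables of mean $\alpha$ attached to $H_1,\dots,H_n$. Then the probability that no packet of $S$ is received does not increase.
\end{lemma}
\begin{IEEEproof}
Condition on the other variables, and let $n_l$ be the number of packets of $H_l$ that they leave clear. Put $z_l=r^{n_l}$, with $0^0=1$, and $v=e^{-\alpha}$. Up to a common factor, the probability is $1-v+v\prod_lz_l$ before the change and $\prod_l(1-v+vz_l)$ after it. The claim follows by induction from
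\[
1-v+vzz'-(1-v+vz)(1-v+vz')=v(1-v)(1-z)(1-z')\ge0 .
\]
\end{IEEEproof}

\subsection{Converse}
Deleting a source can only lower the other ages. So we delete all sources with $\age_i=\infty$, after which every $X_i$ is almost surely unbounded in both directions. Let $\lambda_i$ be the intensity of $X_i$, and let $\lambda=\sum_i\lambda_i$.

\emph{Step 1: Reduction to sparse sources.}
Source $j$ starts a packet in $[0,1)$ with probability $\lambda_j$. Hence the received packets of source $i$ have intensity at most $q\lambda_i\prod_{j\ne i}(1-\lambda_j)\le q\lambda_ie^{1-\lambda}$. A stationary process of intensity $\beta$ has a point in $[-t,0]$ with probability at most $\beta t$, so the mean time since its last point is at least $1/(2\beta)$. If $\lambda>6$, it follows that
\[
\sum_i1/\age_i\le2q\lambda e^{1-\lambda}<q/(2e),
\]
and we are done.

Assume then that $\lambda\le6$, and set $k=\lceil D^{1/5}\rceil$ and $\eta=1/(104k^4)$. Delete the sources with $\lambda_i>\eta$. There are at most $6/\eta$ of them, and they contribute at most $6/(\eta D)$ to the sum in (a).

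\emph{Step 2: Reduction to short bursts.}
Mark every $(k+1)$st packet of each source. Choose the residue class uniformly and independently, so that the marked schedules are stationary. Let marked packets cause no interference and always be received. This can only lower the ages.

Unmarked packets on opposite sides of a mark start at least two units apart. Hence the maximal runs of unmarked packets with gaps below two are bursts of size at most $k$, and each lies between consecutive marks. The blocking intervals of the bursts of one source are disjoint. Let $\nu_j(dB)$ be the rate of bursts of shape $B$ from source $j$, and let $\nu=\sum_j\nu_j$.

\emph{Step 3: Runs of failures.}
Condition on the marked schedule of source $i$. Let $B_1,\dots,B_n$ be any of its bursts between two consecutive marks, and let $S$ be their union, so that $|S|\le k$. We claim that
\begin{equation}\label{eq:runs}
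\Prob[B_1,\dots,B_n\text{ all fail}]\ge\prod_{c=1}^n\bigl(1-s_\nu(B_c)\bigr)-\zeta,\qquad\zeta=26k^2\eta .
\end{equation}
Source $j\ne i$ blocks a nonempty part of $S$ with some probability $h_j\le2k\lambda_j$. Replace it by a Poisson number of independent copies, with mean one. Bernoulli and Poisson variables of mean $h_j$ are within $h_j^2$ in total variation \cite{LeCam}. So these replacements change the failure probability by at most $\sum_jh_j^2\le24k^2\eta$. Also add, as interferers, a Poisson number of independent copies of source $i$, with mean one. This changes the probability by at most $2k\eta$.

Each copy blocks a subset of $S$. Partition that subset into the nonempty sets $I\cap B_c$, where $I$ runs over the blocking intervals of the copy. The numbers of copies that produce the various partitioned subsets are independent Poisson variables. Split each of them by Lemma~\ref{lem:split}.

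After the splitting, different bursts $B_c$ are blocked independently. The total mean attached to a nonempty $H\subseteq B_c$ is the expected number of blocking intervals $I$, over all copies, with $I\cap B_c=H$. By stationarity, it is the same as in the Poisson traffic of $\nu$. The failure probability has therefore become the product in \eqref{eq:runs}, which proves the claim.

\emph{Step 4: The area under the age.}
Place a success point at every mark of source $i$, and at the first start time of each of its successful bursts. Let $A_i$ be the mean time since the last success point. Spans are below $2k$, so $A_i\le\age_i+2k$.

Take a block of length $T$ between consecutive marks. Let $\Psi=2+\sum_c\phi(s_\nu(B_c))$, where the sum is over its bursts, and note that $\Psi\le2(k+1)$. Integrated over the block, the time since the last success point equals half the area of the set of pairs $(t,t')$ with no success point between them. Apply \eqref{eq:runs} to each pair. Then apply Lemma~\ref{lem:timing}, with $g$ the lengths of the pieces into which the first start times cut the block. Given the schedule of source $i$, the expected integral is at least
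\[
\frac{T^2}\Psi-\frac{\zeta T^2}2\ge\bigl(1-(k+1)\zeta\bigr)\frac{T^2}\Psi\ge\Bigl(1-\frac1{2k}\Bigr)\frac{T^2}\Psi .
\]
Let $\E^0$ denote expectation for a typical block, and let $\beta_i=\lambda_i/(k+1)$ be the rate of blocks. The Palm inversion and exchange formulas \cite[Ch.~1]{BB} state that a mean per unit time equals $\beta_i$ times the corresponding mean per block. Thus $\beta_i\E^0T=1$ and $\beta_i\E^0\Psi=2\beta_i+\int\phi(s_\nu)\,d\nu_i$. By the Cauchy--Schwarz inequality,
\[
A_i\ge\Bigl(1-\frac1{2k}\Bigr)\beta_i\,\E^0\frac{T^2}\Psi\ge\frac{1-1/(2k)}{2\beta_i+\int\phi(s_\nu)\,d\nu_i}.
\]
Sum the reciprocals, use $A_i\le(1+2k/D)\max(\age_i,D)$, and restore the sources deleted in Step~1. This gives
\[
\sum_i\frac1{\max(\age_i,D)}\le\frac{1+2k/D}{1-1/(2k)}\Bigl(F(\nu)+\frac{12}{k+1}\Bigr)+\frac{624k^4}D .
\]
Since $F(\nu)\le C<1$, part (a) follows.

\subsection{Achievability}
Assume $\eps<C$. By \eqref{eq:clear} and \eqref{eq:s}, rounding the gaps of a profile down to a fine grid changes $F$ arbitrarily little. So there are a finitely supported profile $\nu$ and a $\gamma\in(0,1)$ with $\gamma F(\nu)>C-\eps$. Let $\nu$ have shapes $B_a$ with rates $\nu_a>0$, and put $\phi_a=\phi(s_\nu(B_a))$. Let $\ell_*$ be the largest footprint. Fix $\delta\in(0,1/2)$ with $\gamma(1+2\delta)<1$.

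For large $D$, the sources can be assigned greedily to shapes so that the sum of $1/d_i$ over shape $a$ is at most $\gamma\nu_a\phi_a$. Add dummy sources, with targets at least $D$, until equality holds. A source $i$ of shape $a$ uses the period $T_i=\gamma\phi_ad_i$, so shape $a$ has total rate $\nu_a$. It launches its bursts at the times
\[
(n+\Theta_i+\delta V_{i,n})T_i,\qquad n\in\mathbb Z,
\]
where all $\Theta_i$ and $V_{i,n}$ are independent and uniform on $[0,1]$. These schedules are stationary. The limits below are as $D\to\infty$, and they are uniform in $N$, $i$ and the targets.

Fix a source $i$ of shape $a$, and put $s=s_\nu(B_a)$. Let $\mathcal F$ be generated by all the phases $\Theta_j$ and by the variables $V_{i,n}$. Take a nonempty subset $A$ of one burst of source $i$. The launch times at which source $j$ would block part of $A$ form a set of measure $\mu_j\le2\ell_*$. Let $h_j$ be the probability, given $\mathcal F$, that source $j$ blocks part of $A$. Then $h_j\le2\ell_*/(\delta T_j)=O(1/D)$. Given the variables of source $i$, the $h_j$ are independent with means $\mu_j/T_j$. Hence $\sum_{j\ne i}h_j$ has variance $O(1/D)$ and mean $-\log\Prob_\nu[A\text{ is clear}]+O(1/D)$.

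It follows that $\prod_{j\ne i}(1-h_j)\to\Prob_\nu[A\text{ is clear}]$ in probability. By inclusion--exclusion, the failure probability $f_c$ of the $c$th burst, given $\mathcal F$, tends to $1-s$ in probability. Taking $A$ to be one packet also gives the deterministic bound $f_c\le1-qe^{-4\ell_*\Lambda/\delta}$.

Given $\mathcal F$, any $n$ bursts of source $i$ all fail with probability at most $\prod_cf_c$. This is the negative correlation of balls in bins \cite{DR}, and it can be checked directly. The interfering bursts are independent, and for large $D$ each meets at most one of the $n$ bursts. Fix all interferers but one. The probability that all $n$ bursts fail is then $\E\prod_c(\alpha_c+Z_c)$. Here $\alpha_c\ge0$ is the failure probability of burst $c$ without the remaining interferer, $Z_c\ge0$, and at most one $Z_c$ is nonzero. This expectation is at most $\prod_c(\alpha_c+\E Z_c)$, which is its value when each burst sees its own independent copy of that interferer. Making this replacement for each interferer in turn gives $\prod_cf_c$.

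Now take the last nominal time $(n+\Theta_i)T_i$ before $-\delta T_i-\ell_*$. Its mean distance from $0$ is $(\frac12+\delta)T_i+\ell_*$, and its burst ends before time $0$. Let $M$ be the number of consecutive failed bursts, counted backward from this one. By the bounds above and dominated convergence, $\E M\le\sum_{n\ge1}(1-s)^n+o(1)$. Therefore
\[
\age_i\le T_i\Bigl(\frac1s-\frac12+\delta+o(1)\Bigr)\le\gamma d_i\bigl(1+2\delta+o(1)\bigr)\le d_i
\]
for large $D$. Removing the dummy sources proves (b).

For (c), apply (b) with $d_i=N/(C-\eps)$. In the other direction, (a) with $D=\sqrt N$ and the Cauchy--Schwarz inequality give $\sum_i(\age_i+\sqrt N)\ge N^2/(C+o(1))$.

\section{Proof of Theorem~\ref{thm:single}}
If starts are at least two units apart, the profile built in the converse contains only single packets. The achievability proof applies to such profiles as well. This gives the first claim.

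For the second, take single packets at rate $a$ and solid triples at rate $b$, with $2a+4b=G_1$. Then $F=C_1+b\,[\phi(s_3)-2\phi(s_1)]$. By continuity, it suffices to show that the bracket is positive at $b=0$.

At $b=0$ we have $p=x^2$, and \eqref{eq:solid} gives $s_1=qx^2$ and $s_3/s_1=2-s_1+(1-qx)^2$. The bracket is positive exactly when $s_3/s_1>4/(2+s_1)$, that is, when
\[
(1-qx)^2>\frac{s_1^2}{2+s_1}.
\]
The function $(1-G)e^G$ decreases for $G>0$ and exceeds $1/2$ at $G=0.76$. So $G_1>0.76$, $x<0.684$ and $s_1<0.468$. The left side is then above $0.099$, and the right side is below $0.089$.

\section{Proof of Theorem~\ref{thm:reliable}}
Let $q=1$. By Theorem~\ref{thm:single}, it suffices to consider profiles with $F(\nu)>C_1$. Taking $G=0.768$ in \eqref{eq:C1} shows that $C_1>0.2319$. Put $W=\int w\,d\nu=G-2\Lambda$ and $\kappa=yL$, and note that $\kappa\le G$.

\emph{Step 1: A bound for every burst.}
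We claim that
\begin{equation}\label{eq:burst}
s_\nu(B)\le p\bigl(1+y\,[w-pJ(w)]\bigr),\qquad J(t)=\frac1\Lambda\int(t-\ell)_+\,d\nu .
\end{equation}
For $k\ge2$, put $g=t_k-t_{k-1}$ and $d=J(t_k)-J(t_{k-1})\in[0,g]$. Every footprint exceeds $g$. So the mean number of blocking intervals that contain $t_{k-1}$ but not $t_k$ is $\Lambda g$. The mean number of these that also avoid $t_1=0$ is $\Lambda d$. Hence the probability that $t_k$ is the first clear packet is at most
\begin{align*}
&\Prob[t_k\text{ clear},\ t_{k-1}\text{ blocked}]-\Prob[t_1,t_k\text{ clear},\ t_{k-1}\text{ blocked}]\\
&\qquad=p(1-e^{-\Lambda g})-p\,u(t_k)(1-e^{-\Lambda d})\le p\bigl[(1-e^{-\Lambda g})-p(1-e^{-\Lambda d})\bigr].
\end{align*}
The function $H(t)=yt-1+e^{-\Lambda t}$ is convex and vanishes at $0$ and $1$. As $g\ge\max(1,d)$, this gives $pH(d)\le H(g)$. So the last bracket is at most $y(g-pd)$. Summing over $k$, and adding $p$ for $k=1$, proves \eqref{eq:burst}.

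\emph{Step 2: Chord slopes.}
For a burst with span $w>0$ and success probability $s$, define
\begin{equation}\label{eq:theta}
\theta=\frac{\phi(s)-\phi(p)}{w\,\phi(p)}=\frac{2(s-p)}{pw(2-s)}.
\end{equation}
Then
\begin{equation}\label{eq:Ftheta}
F(\nu)=\phi(p)\Bigl[\frac G2+\int_{w>0}w\Bigl(\theta-\frac12\Bigr)d\nu\Bigr].
\end{equation}
Suppose that $s\le S(w)$ for all bursts, where $S$ is continuous and piecewise linear, starts at $S(0)=p$, increases to $1$, and then stays there. Since $\phi$ is convex, $\theta$ is at most the largest value that \eqref{eq:theta} takes at a corner $(w,S(w))$ with $w>0$.

Jensen's inequality gives $J(w)\ge(w-L)_+$. Insert this in \eqref{eq:burst} and truncate at $1$. The resulting $S$ has one corner at $w=L$, where $S=p(1+\kappa)<1$, and one where it reaches $1$. Their values are
\[
\theta_A=\frac{2y}{2-p(1+\kappa)},\qquad\theta_B=\frac{2y(1-p)^2}{1-p-p^2\kappa}.
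\]
From $\kappa\le G$ we get $\theta_A\le\rho_Ay$ and $\theta_B\le\rho_By$, where
\[
\rho_A=\frac2{2-(1+G)e^{-G}},\qquad\rho_B=\frac2{1+(e^G-1-G)/(e^G-1)^2}.
\]
Both are below $2$. The first decreases in $G$. The second increases, because its derivative has the sign of $\sinh G-G$. Direct evaluation gives
\[
\rho_A(0.9)<1.63,\qquad\rho_B(0.9)<1.585,\qquad\rho_B(1)<1.63,\qquad\rho_B(1.4)<1.7.
\]

\emph{Step 3: $G<0.9$.}
Suppose that $\theta\le\rho y$ for all bursts, with a constant $\rho\le2$. The tangent at $\Lambda=\log(3/2)$ gives $y\le0.0631+2\Lambda/3$. Put $c=3/(2\rho)-0.1893$. Since $2\Lambda=G-W$,
\[
W\Bigl(\rho y-\frac12\Bigr)\le\frac\rho3\,W(G-c-W)\le\frac\rho{12}(G-c)^2 .
\]
As $\phi(p)=1/(e^G-\frac12)$, equation \eqref{eq:Ftheta} gives $F(\nu)<0.2319$ wherever
\[
\psi(G)=0.2319\Bigl(e^G-\frac12\Bigr)-\frac G2-\frac\rho{12}(G-c)^2
\]
is positive. This function is convex for $G\ge0.9$. Step~2 allows the following choices of $\rho$, and $\psi$ and $\psi'$ are evaluated at the left endpoint of each range:
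\[
\begin{array}{c|ccc}
\text{range of }G&\rho&\psi&\psi'\\ \hline
{[0.9,\,1]}&1.63&>0.0005&>0.02\\
{[1,\,1.4]}&1.7&>0.001&>0.04\\
{[1.4,\,\infty)}&2&>0.007&>0.16
\end{array}
\]
So $\psi>0$ on all three ranges, and we conclude that $G<0.9$.

\emph{Step 4: $L<2.4$.}
Since $F(\nu)>C_1\ge\phi(p)G/2$, some burst has $\theta>1/2$. As $\theta\le2y$, we get $y>1/4$. The ratio $y/\Lambda$ decreases in $\Lambda$, so $\kappa\le0.87G$.

Suppose that $L\ge2.4$. Then $y\le1-e^{-G/2.4}<0.313$, so $\theta_B\le1.585y<1/2$. Moreover,
\[
4y+p(1+\kappa)\le4(1-e^{-G/2.4})+e^{-G}(1+0.87G).
\]
The right side increases on $[0,0.9]$ and is below $1.98$ at $G=0.9$. Thus $\theta_A<1/2$ as well, a contradiction.

\emph{Step 5: The triple has the largest slope.}
Every footprint is either $2$ or at least $3$. So single packets make up a fraction at least $3-L$ of $\nu$, and
\[
J(w)\ge\max\{(3-L)(w-2)_+,\ w-L\}.
\]
Insert this in \eqref{eq:burst} to obtain a new $S$. Since $p\le(1-y)^2$ and $y>1/4$, we have $p(1+3y)<1$. The corners are therefore $w=2$, $w=3$, and the same last corner as before. The value at $w=2$ is
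\[
\theta_T=\frac{2y}{2-p(1+2y)}.
\]
We compare the other two values with it.

The value at $w=3$ is below $\theta_T$ exactly when $(3-L)\bigl(2-p(1-y)\bigr)>3y$. Here $p(1-y)\le(3/4)^3$ and $y\le1-e^{-0.9/L}$. So it suffices that
\[
1.578(3-L)-3(1-e^{-0.9/L})>0.
\]
The left side decreases on $[2,2.4]$ and exceeds $0.008$ at $L=2.4$, as required.

Next we show that $\theta_B\le1/2$ or $\theta_B<\theta_T$. If neither holds, then
\[
4y(1-p)^2>1-p-p^2\kappa\qquad\text{and}\qquad(1-p)^2(2-p-2py)\ge1-p-p^2\kappa .
\]
Also $1.585y>1/2$, so $y>0.315$. This gives $\kappa\le0.833G$, hence $p\kappa\le0.833/e<0.31$. Together with $G<0.9$, it also gives $0.4065<p<0.5$. Adding $p/2$ times the first inequality to the second yields $(1-p)^2(2-p)>(1+p/2)(1-1.31p)$, that is,
\[
p^3-4.655p^2+4.19p-1<0 .
\]
But this cubic is concave on $[0,1]$ and positive at both $0.4065$ and $0.5$, a contradiction.

Some corner value exceeds $1/2$. The two comparisons then show that $\theta_T>1/2$, and that the other corner values are strictly smaller. Hence $\theta\le\theta_T$ for every burst. By strict convexity of $\phi$, equality requires $w=2$, and the solid triple is the only burst with that span.

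\emph{Step 6: Conclusion.}
Put $b=W/2$ and $a=\Lambda-b$. Then $b>0$ because $F(\nu)>C_1$, and $a>0$ because $L<2.4$. Also $a+b=\Lambda$ and $2a+4b=G$. By \eqref{eq:Ftheta},
\[
F(\nu)\le\phi(p)(\Lambda+W\theta_T)=a\,\phi(p)+b\,\phi\bigl(p(1+2y)\bigr),
\]
with equality only if $\nu$ consists of single packets and solid triples. By \eqref{eq:solid}, the right side is the value of $F$ for single packets at rate $a$ and solid triples at rate $b$. It is continuous in $(a,b)$ and vanishes at infinity, so its maximum is attained.

\section{Proof of Theorem~\ref{thm:unreliable}}
All limits here are as $q\to0$, and we write $\eps=q/\Lambda$. For $G\ge2\Lambda$, let $n=\lfloor L\rfloor$. Let $\nu_{G,\Lambda}$ consist of solid bursts of sizes $n-1$ and $n$, at rates $\Lambda(n+1-L)$ and $\Lambda(L-n)$ respectively. Its parameters in \eqref{eq:notation} are indeed $G$ and $\Lambda$. We will show that any good profile with these parameters is no better than $\nu_{G,\Lambda}$.

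\emph{Step 1: The two-size profiles.}
Suppose that $G\to1$ and $\Lambda=\Theta(\sqrt q)$. Then \eqref{eq:solid} gives, uniformly for $j\le L$,
\begin{equation}\label{eq:U}
U_j=1-\eps(1-e^{-\Lambda j})+o(\eps).
\end{equation}
For $m\in\{n-1,n\}$, summing gives $s_m=qpm\,[1-\eps/e+o(\eps)]$. Since $qpm\sim\eps/e$, we get $\phi(s_m)=qpm\,[1-\eps/(2e)+o(\eps)]$. The total packet rate is $G-\Lambda$, so
\begin{equation}\label{eq:expand}
F(\nu_{G,\Lambda})=qGe^{-G}\Bigl[1-\Lambda-\frac q{2e\Lambda}+o(\sqrt q)\Bigr].
\end{equation}
Let $F_0$ be the value at $G=1$ and $\Lambda=\sqrt{q/(2e)}$. Then $F_0=(q/e)[1-\sqrt{2q/e}+o(\sqrt q)]$. From now on, $\nu$ is any profile with $F(\nu)\ge F_0$, and all estimates are uniform over such profiles.

\emph{Step 2: $G\to1$ and $\Lambda=\Theta(\sqrt q)$.}
We use a first-entrance energy identity, of the kind that relates hitting probabilities to capacity \cite{BPP}. Let $I_k$ be the probability that $t_k$ is the first received packet of a burst, so that $s=\sum_kI_k$. The product form \eqref{eq:clear} gives
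\[
qp=I_k+q\sum_{j<k}I_j\,u(t_k-t_j).
\]
Multiply by $2I_k/q$, sum over $k$, and subtract $ps^2$. The result is
\[
\frac{2ps^2}{\phi(s)}=\Bigl(\frac2q-1\Bigr)\sum_kI_k^2+\sum_{j,k}I_jI_k\bigl(u(|t_j-t_k|)-p\bigr).
\]
All terms are nonnegative. As $u(t)\ge1-\Lambda t$, we have $u(t)-p\ge(1-p)/2$ for $t\le t_*=(1-p)/(2\Lambda)$. The burst has at most $1+w$ packets, and it is covered by at most $1+w/t_*$ intervals of length $t_*$. The Cauchy--Schwarz inequality, applied to each sum, gives
\[
\frac{2p}{\phi(s)}\ge\frac{2/q-1}{1+w}+\frac{1-p}{2(1+w/t_*)}.
\]
The reciprocal of the right side is concave in $w$, since it is half the harmonic mean of two positive affine functions. The mean span is $L-2$, and $L/t_*=2G/(1-p)$. So Jensen's inequality yields
\[
\frac q{F(\nu)}\ge e^G\Bigl[\frac{1-q/2}{G-\Lambda}+\frac{\eps\,(1-p)^2}{4(1-p+2G)}\Bigr].
\]
The left side is at most $e+O(\sqrt q)$. With $z=G-\Lambda$, the first term on the right is $(1-q/2)e^\Lambda e^z/z$, and $e^z/z$ has its unique minimum $e$ at $z=1$. This forces $\Lambda=O(\sqrt q)$ and $G\to1$. The second term then forces $\eps=O(\sqrt q)$, so $\Lambda=\Theta(\sqrt q)$.

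\emph{Step 3: Equal footprints and closed gaps.}
For fixed $p$, equations \eqref{eq:clear} and \eqref{eq:s} express $1-s$ as a polynomial in the variables $u_{jk}=u(t_k-t_j)$, $j<k$. The terms that contain $u_{jk}$ factor, and give
\begin{align*}
\frac{\partial(1-s)}{\partial u_{jk}}=q^2p\;&\Prob[\text{no reception before }t_j\mid t_j\text{ clear}]\\
\times\;&\Prob[\text{no reception after }t_k\mid t_k\text{ clear}].
\end{align*}
This derivative lies in $[0,q^2]$ for any Poisson traffic of blocking intervals.

Define the \emph{flat} traffic to have blocking intervals of length exactly $L$, at rate $\Lambda$. By Jensen's inequality, its function $\bar u(t)=e^{-\Lambda\min(L,t)}$ is at most $u(t)$. Interpolate linearly from the footprint measure of $\nu$ to the flat one. Along the way $p$ is constant and no $u_{jk}$ increases, so $s$ does not decrease.

Now, in the flat traffic, shrink the gaps of $B$ to one. A given gap separates at most $L^2$ pairs of packets at distance at most $L$. Also $|\bar u'|\le\Lambda$, and $\bar u$ is constant beyond $L$. So $s$ changes by at most $q^2\Lambda L^2=o(q)$ per unit of span removed. Let $\bar s_m$ be the success probability of the solid burst of size $m$ in the flat traffic, and put $\Phi_m=\phi(\bar s_m)$. Since $\phi'\le4$, every burst satisfies
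\begin{equation}\label{eq:close}
\phi(s_\nu(B))\le\Phi_m+o(q)\,(w+1-m).
\end{equation}

\emph{Step 4: $\Phi_m$ is concave in $m$.}
In the flat traffic, define $U_j$ for all $j\ge0$ as the probability that none of the $j$ back-to-back packets preceding a clear packet is received. Formula \eqref{eq:solid} for $U_j$ holds when $j\le n$. For all $j$ we have $\bar s_{j+1}-\bar s_j=qpU_j$, with $\bar s_0=0$, and so
\[
\Phi_{j+1}-\Phi_j=\frac{4qpU_j}{(2-\bar s_j)(2-\bar s_{j+1})}.
\]
For $j\ge1$, put
\[
h_j=1-\frac{U_j}{U_{j-1}},\qquad R_j=\frac{2qpU_{j-1}}{2-\bar s_{j-1}}.
\]
Concavity at $j$ is equivalent to $h_j\ge qp(U_{j-1}+U_j)/(2-\bar s_{j-1})$. It therefore suffices to prove $h_j\ge R_j$. Note that this inequality also implies $R_{j+1}/R_j=(1-h_j)/(1-R_j/2)\le1$.

First let $j\le n$, and put $\tau=\Lambda j\le G$. By \eqref{eq:solid}, $h_j=qx^jr^{j-1}/U_{j-1}$. Using \eqref{eq:U} and $\bar s_{j-1}=p\eps\tau+o(\eps)$, we find
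\[
\log\frac{h_j}{R_j}=(G-\tau)+\eps\Bigl[2(1-e^{-\tau})-\tau-\frac{p\tau}2\Bigr]+o(\eps).
\]
At $\tau=1$ and $p=1/e$, the bracket equals $1-5/(2e)>0$. So for small $q$, the right side is positive when $\tau$ is in a fixed neighborhood of $1$. Outside that neighborhood, the term $G-\tau$ makes it positive. The same expansions give
\[
R_n=qp\Bigl[1-\Bigl(1-\frac3{2e}\Bigr)\eps+o(\eps)\Bigr].
\]

Now let $j>n$, so that $j>L$. After reflecting time, $h_j$ is the probability that packet $j$ is received, given that packet $0$ is clear and packets $1,\dots,j-1$ are not received. Packet $j$ is clear exactly when no blocking interval begins in the window $(j-L,j)$. Condition on the intervals that begin before the window, and on the channel errors of the packets before it. Let $Y$ be the number of packets in the window that these intervals leave clear. Let $Z$ be the number of packets in the window that come after the first interval beginning in it, with $Z=0$ if there is no such interval.

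At least $Y-Z$ packets in the window are clear, and $Z$ is independent of the conditioning. So the window contains no reception with probability at most $r^Y\E r^{-Z}$. The probability that it contains no reception and packet $j$ is received is $r^Yqp$. Hence $h_j\ge qp/\E r^{-Z}$. Since $Z\le L$ and $\E Z=(G-1+e^{-G})/\Lambda+O(1)$, we obtain
\[
h_j\ge qp\,[1-\eps/e+o(\eps)],
\]
uniformly in $j>n$. This exceeds $R_n$ for small $q$, again because $1-5/(2e)>0$. By induction, $h_j\ge R_n\ge R_j$ for all $j>n$.

\emph{Step 5: Conclusion.}
Put $\sigma=\Phi_n-\Phi_{n-1}=(1+o(1))q/e$. Concavity gives $\Phi_m\le\Phi_{n-1}+\sigma(m+1-n)$ for every $m$. For small $q$, the coefficient $o(q)$ in \eqref{eq:close} is below $\sigma$. Hence every burst satisfies
\[
\phi(s_\nu(B))\le\Phi_{n-1}+\sigma(\ell-n).
\]
Integrating over $\nu$ gives
\[
F(\nu)\le\Lambda\bigl[\Phi_{n-1}+\sigma(L-n)\bigr]=F(\nu_{G,\Lambda}).
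\]
The equality holds because \eqref{eq:solid} applies to sizes $n-1$ and $n$ both in the flat traffic and in the traffic of $\nu_{G,\Lambda}$.

For fixed small $q$, Step~2 confines $(G,\Lambda)$ to a compact set on which $F(\nu_{G,\Lambda})$ is continuous. So $C$ is attained by a profile $\nu_{G,\Lambda}$. Finally, in \eqref{eq:expand} we have $Ge^{-G}\le1/e$ and $\Lambda+q/(2e\Lambda)\ge\sqrt{2q/e}$. Comparison with $F_0$ gives
\[
C=\frac qe\Bigl[1-\sqrt{2q/e}+o(\sqrt q)\Bigr],
\]
and shows that a maximizer has $\Lambda\sim\sqrt{q/(2e)}$. Its burst sizes are therefore $(1+o(1))\sqrt{2e/q}$, which completes the proof.

\end{document}
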